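# When Can Two Unsupervised Learners Cope with Overlapping Classes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Goldberg's framework, each label class goes to its own unsupervised learner, and an input receives the label of the learner that scores it higher. One motivation for the framework is that it should handle overlapping classes, but its distribution-free algorithms all assume that the classes are separated. We ask for which concept classes two such learners can match the best concept when the label classes overlap arbitrarily. We show that this is possible if and only if the Littlestone dimension is finite. The learnable classes are therefore those that can be learned online, or with approximate differential privacy.

In particular, thresholds on the line are not learnable from any number of examples. We also consider learners that share a random seed. Unions of intervals then become learnable, while squares and linear separators in the plane remain unlearnable, even under bounded label noise.

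## 1 Introduction

A familiar way to build a classifier is to model each class on its own, and to label a new input by the model that fits it best. Goldberg [7] formalized this as a restriction of PAC learning. He gave algorithms for parity functions, unions of intervals, rectangles of bounded aspect ratio and linear separators in the plane, among others; see also the journal version [8].

Among the advantages of the approach, [7] lists its suitability for overlapping classes. It ends by observing that its algorithms do not seem to deliver this advantage. Two earlier results address overlap, both under assumptions on the distribution. Theorem 2 of [7] handles uniform misclassification noise when the input distribution is known. Palmer and Goldberg [14] handle arbitrary overlap when the class distributions can be estimated in variation distance or KL-divergence. We know of no earlier treatment of arbitrary distributions.

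### 1.1 Main Question and Results

A learner that sees both classes can match the best member of a concept class $\mathcal C$, however the classes overlap, exactly when $\mathcal C$ has finite V-C dimension. What replaces this condition when the classes are learned separately?

**Theorem 1.** *A concept class is learnable under overlap by two unsupervised learners if and only if its Littlestone dimension is finite.*

The same condition characterizes mistake-bound learning [11] and approximately differentially private learning [1]. Neither an order of arrival nor a privacy constraint appears in our problem.

The two directions are Theorems 2 and 3. Overlap is essential to the negative direction, since unions of intervals are learnable without it [7]. Theorems 4 and 5 show that a shared random seed restores learnability for intervals, but not for the planar classes of [7]. All our results concern sample size rather than running time.

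Several tools come from earlier work. Splitting a measure into pieces on which every concept is nearly constant is the idea behind stable regularity [12]. Our choice of canonical pieces is similar in spirit to the irreducible classes of [6]. We use Ramsey's theorem to make a learner order-invariant, as in [2]. Lemma 5 extends the rational domination lemma of [4] to ties and to tuples of several types; it is related to canonical ordering theorems [13] and to positional dictatorships in social choice [15]. The main new steps are the capping rule of Section 2.1 and the lower-bound constructions of Section 3.

### 1.2 The Learning Framework

Let $D$ be any distribution on $X\times\{+1,-1\}$. Learner $A$ is responsible for label $+1$ and learner $B$ for label $-1$. Class priors matter under overlap, so we use the sampling convention of [7, Section 3.1]. Each learner makes $m$ draws from $D$. It sees the input when the label is its own, and a blank otherwise. The learners' draws and coin tosses are independent.

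The learners output real-valued discriminant functions $f_A$ and $f_B$. The classifier is $h=\operatorname{sign}(f_A-f_B)$, where the value $0$ means a random guess. Its *excess error* is $\operatorname{err}(h)-\inf_{c\in\mathcal C}\operatorname{err}(c)$. We call $\mathcal C$ *learnable under overlap* if, for every $\epsilon>0$, there are learners with finite $m$ whose expected excess error is at most $\epsilon$ for every $D$. We make the usual measurability assumptions.

Theorem 1 is insensitive to the obvious variations of this definition. In its upper bound, both learners run the same deterministic algorithm without knowing their labels, as [7] requires, and succeed with high probability. Our lower bounds allow different randomized algorithms that know their labels and the class priors.

### 1.3 Notation and Terminology

Write $\mu_A(R)=D(R\times\{+1\})$, $\mu_B(R)=D(R\times\{-1\})$ and $\sigma=\mu_A-\mu_B$. With $\langle h,\sigma\rangle=\int h\,d\sigma$, we have
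$$\operatorname{err}(h)=\tfrac12\bigl(1-\langle h,\sigma\rangle\bigr).$$
We treat concepts both as sets and as $\pm1$-valued functions. In the probability that $A$ *wins* at $x$, a tie counts as one half.

The *rank* $\rho$ of a subset of $X$ is defined as follows. The empty set has rank $-1$, and nonempty sets have rank at least $0$. For $r\ge0$, we have $\rho(R)\ge r+1$ if some concept splits $R$ into two parts of rank at least $r$. Rank is monotone under inclusion. The number $\rho(X)$ is the *dual Littlestone dimension*. Exchanging the roles of points and concepts gives the *Littlestone dimension*.

We say that $\mathcal C$ *contains $N$ thresholds* if there are points $x_1,\dots,x_N$ and concepts $c_1,\dots,c_N$ with $x_j\in c_i$ exactly when $j\ge i$. We use the following theorem of Shelah and Hodges [2, Theorem 3]. Littlestone dimension at least $L$ implies $\lfloor\log L\rfloor$ thresholds, and $N$ thresholds imply Littlestone dimension at least $\lfloor\log N\rfloor$. Containing thresholds is symmetric in points and concepts, so the two dimensions are finite together.

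## 2 General Results

We first give an algorithm for every class of finite Littlestone dimension. We then describe what arbitrary learners can do on a large ordered domain, in preparation for Section 3.

### 2.1 Classes of Finite Littlestone Dimension

**Theorem 2.** *Let $d=\rho(X)<\infty$ and $\epsilon,\delta\in(0,\frac12]$. Two unsupervised learners can achieve excess error at most $\epsilon$, with probability at least $1-\delta$, using*
$$m=(2^d/\epsilon)^{O(2^d)}+O(\epsilon^{-2}\log(1/\delta))$$
*draws each.*

Each learner looks for low-rank sets on which its data concentrate. The difficulty is that the learners find different sets, and cannot agree on what remains after removing them. So a learner does not remove such a set. It caps the set's mass at a fixed level. Capping can shrink the difference between the two learners' masses on a set, but cannot reverse its sign, and this turns out to be enough.

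A *literal* is a concept or its complement. For $-1\le r\le d$, put $\ell_r=2^{d-r}$. Let $\mathcal K_r$ consist of the empty set and all sets of rank at most $r$ that are intersections of at most $\ell_r$ literals. Thus $X\in\mathcal K_d$ and $\mathcal K_{-1}=\{\emptyset\}$.

For $r\ge0$, fix a maximal family $\mathcal R_r\subseteq\mathcal K_r$ of sets of rank exactly $r$ whose pairwise intersections have smaller rank. Call its members *$r$-cells*. These families depend only on $\mathcal C$.

**Lemma 1.** *Let $r\ge0$ and $R\in\mathcal K_r$.*

*(a) For every concept $c$, one of $R\cap c$ and $R\setminus c$ belongs to $\mathcal K_{r-1}$.*

*(b) The intersection of two distinct $r$-cells belongs to $\mathcal K_{r-1}$.*

*(c) $R$ is covered by at most one $r$-cell and at most $\ell_r$ members of $\mathcal K_{r-1}$.*

*Proof.* Parts (a) and (b) follow from the definitions, as does (c) when $\rho(R)<r$. If $\rho(R)=r$, maximality gives an $r$-cell $R'$ with $\rho(R\cap R')=r$. For each literal $e$ defining $R'$, the set $R\cap e$ has rank $r$, so $R\setminus e\in\mathcal K_{r-1}$. These sets, together with $R'$, cover $R$. ♢

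**The Algorithm.** Put $\theta=1/\lceil 2^{2d+10}/\epsilon\rceil$, $\theta_d=\theta$ and $\theta_{r-1}=\theta\,\theta_r^2$. Each learner proceeds as follows.

1. Let $\mu^0$ put mass $1/m$ on each observed example.
2. For $r=0,\dots,d$, call an $r$-cell $R$ *heavy* if $\mu^r(R)>\theta_r$. Obtain $\mu^{r+1}$ from $\mu^r$ by multiplying the mass at each $x$ by the least value of $\theta_r/\mu^r(R)$ over heavy $r$-cells $R\ni x$. If there is no such cell, leave the mass unchanged.
3. Output
$$f(x)=\max\{\,d-r+\mu^r(R)\;:\;0\le r\le d,\ R\text{ a heavy $r$-cell containing }x\,\},$$
where an empty maximum is $0$.

**Proving That the Algorithm Works.** We first bound the masses that survive each round.

**Lemma 2.** *For $0\le r\le d+1$, every $R\in\mathcal K_{r-1}$ has $\mu^r(R)\le2\theta_{r-1}$. For $r\le d$, there are fewer than $2/\theta_r$ heavy $r$-cells.*

*Proof.* The first claim is trivial for $r=0$. Every $r$-cell has $\mu^{r+1}$-mass at most $\theta_r$. By Lemma 1(c) and induction, every member of $\mathcal K_r$ therefore has $\mu^{r+1}$-mass at most $\theta_r+2\ell_r\theta_{r-1}\le2\theta_r$.

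If there were $t=2/\theta_r$ heavy $r$-cells, Lemma 1(b) would give their union a $\mu^r$-mass of at least $t\theta_r-t^2\theta_{r-1}=2-4\theta>1$. ♢

The next lemma shows that $h$ is nearly as good as any concept on the observed data.

**Lemma 3.** *For any two samples and any $c\in\mathcal C$, we have $\langle c-h,\mu_A^0-\mu_B^0\rangle\le\epsilon$.*

*Proof.* Define $f^r$ like $f$, using only the levels $r,\dots,d$. Put
$$h^r=\operatorname{sign}(f_A^r-f_B^r),\qquad \sigma^r=\mu_A^r-\mu_B^r,\qquad G_r=\langle c-h^r,\sigma^r\rangle .$$
Then $h^0=h$ and $h^{d+1}=0$. Lemma 2, applied to $X$, gives $G_{d+1}\le4\theta$. We prove that
$$G_r\le G_{r+1}+768\cdot2^d\theta. \tag{1}$$
Summing (1) then gives $G_0\le2^{2d+10}\theta\le\epsilon$.

Let $\mathcal H$ be the family of $r$-cells that are heavy for at least one learner, so $|\mathcal H|\le4/\theta_r$. Outside their union, $h^r=h^{r+1}$ and $\sigma^r=\sigma^{r+1}$, so this part contributes equally to $G_r$ and $G_{r+1}$.

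For $R\in\mathcal H$, form its *core* $R^\circ$ by deleting two kinds of sets:

- its intersections with the other members of $\mathcal H$;
- one of $R\cap e$ and $R\setminus e$, chosen to lie in $\mathcal K_{r-1}$, for $e=c$ and for each literal $e$ defining a heavy cell of either learner at a level above $r$.

At most $(4/\theta_r)\sum_{s\ge r}\ell_s\le2^{d+3}/\theta_r$ sets are deleted, and all belong to $\mathcal K_{r-1}$. Hence $R\setminus R^\circ$ has mass at most $\xi=2^{d+4}\theta\,\theta_r$ under each of $\mu_A^r,\mu_B^r,\mu_A^{r+1},\mu_B^{r+1}$. The cores are disjoint, and $c$ and $h^{r+1}$ are constant on each.

Let $a=\mu_A^r(R)$ and $b=\mu_B^r(R)$. On $R^\circ$ we have $h^r=\operatorname{sign}(a-b)$. Indeed, if $R$ is heavy for both learners, their scores are $d-r+a$ and $d-r+b$. If it is heavy for only one, that learner has both the larger mass and the larger score.

Write $\min(a,\theta_r)-\min(b,\theta_r)=t(a-b)$, where $t\in[0,1]$. Only the cell $R$ causes rescaling on $R^\circ$ in round $r$. So $\sigma^r(R^\circ)$ is within $\xi$ of $a-b$, and $\sigma^{r+1}(R^\circ)$ is within $\xi$ of $t(a-b)$. The constant values on a nonempty core satisfy
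$$(c-h^r)(a-b)=c\,(a-b)-|a-b|\le t\bigl(c\,(a-b)-|a-b|\bigr)\le(c-h^{r+1})\,t(a-b),$$
where the first inequality holds because the bracket is nonpositive.

Thus each core contributes at most $4\xi$ to $G_r-G_{r+1}$. The deleted sets contribute at most $8\xi$ per cell. The total is at most $12\xi\cdot4/\theta_r$, which proves (1). ♢

*Proof of Theorem 2.* The classifier $h$ is the average of the two classifiers that give all ties to $A$ or all ties to $B$. Sorting the heavy cells by score expresses each of these as a decision list of length $T\le8/\theta_0$, whose tests are intersections of at most $2^d$ literals.

The dual V-C dimension of $\mathcal C$ is at most $d$, so its V-C dimension is less than $2^{d+1}$ [3]. By Sauer's lemma, the class of these decision lists has V-C dimension $v=O(4^dT\log(2^dT))$.

Take $m=O((v+\log(1/\delta))/\epsilon^2)$. By uniform convergence, with probability $1-\delta$ we have $|\langle g,\sigma-\sigma^0\rangle|\le\epsilon/2$ for all such lists $g$, which include the concepts. Lemma 3 then gives $\langle c-h,\sigma\rangle\le2\epsilon$ for every $c\in\mathcal C$. Since $\theta_0=\theta^{2^{d+1}-1}$, the sample size is as stated. ♢

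### 2.2 Learners on a Large Ordered Domain

All our hard instances have equal class priors. We may therefore give $A$ exactly $m$ examples from $P=2\mu_A$, and $B$ exactly $m$ examples from $Q=2\mu_B$, since they can simulate the blanks themselves. If $A$ wins at $x$ with probability $w(x)$, the expected error is
$$\tfrac12\Bigl(1-\int w\,d(P-Q)\Bigr). \tag{2}$$

Fix an integer $M$. An *item* at a test point $x\in\mathbf R$ consists of an owner ($A$ or $B$), an index in $[M]=\{1,\dots,M\}$, and an $m$-element sample in $\mathbf R\setminus\{x\}$. An *ordinal rule* specifies, for each $x$, a total preorder $\preceq$ on the items at $x$. The outcome of comparing two items may depend only on their owners, their indices, and the order pattern of $x$ and the two samples. To run the rule, each learner picks its index uniformly at random, and the greater item wins.

**Lemma 4.** *For every $\kappa>0$ there is a constant $C_\kappa$ with the following property. Suppose that learners with $m$ examples have expected excess error at most $\epsilon$ against thresholds on $[N]$, for all $P,Q$, and that $\log^*N\ge C_\kappa m$. Then some ordinal rule has expected excess error at most $\epsilon+\kappa$ against the thresholds $[t,\infty)$, for all $P,Q$ on $\mathbf R$ with densities.*

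*Proof.* Given a learner's sample as a set, its score at $x$ is a random variable. Replace that variable by a uniform choice among $M$ equally spaced quantiles. Its distribution function changes by at most $1/M$. The two scores are independent, so the probability of winning changes by at most $2/M$. Each item in $[N]$ now has a definite score.

Colour each $(2m+1)$-subset of $[N]$ by the outcomes of all comparisons that can be formed inside it, with points identified by their ranks. For fixed $M$ there are $q=2^{2^{O(m)}}$ colours. By the Erdős–Rado bound [5], a $q$-colouring of the $t$-subsets of $[N]$ has a homogeneous set of size $s$ once $N$ exceeds a tower of height $t$ topped by $3sq\log q$.

Take a homogeneous set of size $K+2m$, where $K=O(m^2/\kappa)$ and $K\ge3m+1$. Discard its top $2m$ points, and call the remainder $H$. The points of any comparison within $H$ form an initial segment of a $(2m+1)$-subset of the homogeneous set. So the outcome depends only on the owners, indices and order pattern. Use these outcomes to define the rule on $\mathbf R$. It is a total preorder, because any three items and their test point can be copied into $H$.

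Given $P,Q$, cut $\mathbf R$ into $K$ intervals of equal $(P+Q)$-mass, and map them in order to $H$. Except with probability $O(m^2/K)$, the examples and the test point fall in distinct intervals, so their order pattern is preserved. The error of the best threshold changes by at most $1/K$. Taking $M$ and $K$ large enough proves the lemma. ♢

Fix $x$, and call the two sides of $x$ the *regions*. The *type* of an item records its owner, its index and its number of sample points in each region. We identify the items of one type with increasing tuples $s$; these form a convex open set.

Entry $i$ is a *pivot* of a type if $s_i<s_i'$ always implies $s\prec s'$, or always implies $s\succ s'$. A type has at most one pivot, since two entries can be moved simultaneously in conflicting directions.

**Lemma 5.** *Fix an ordinal rule and two types. Consider comparisons between items of these types that have no entry in common. One of the following holds.*

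1. *All these comparisons have the same outcome.*
2. *Both types have pivots, and these lie in the same region. Either the larger pivot always wins, or the smaller pivot always wins.*

*Proof.* Any two interleavings of the tuples are connected by swaps of adjacent entries within a region. If the outcome is not constant, some swap changes it. So there are tuples $s^-,s^+$ of the first type and $t$ of the second such that $s^+$ comes from $s^-$ by moving entry $i$ upwards past $t_j$ and nothing else, and the outcome against $t$ changes. After reversing the preorder if necessary,
$$s^-\preceq t\preceq s^+,\quad\text{with at least one inequality strict.} \tag{3}$$

Call tuples $s,s'$ of the first type *close* if the intervals spanned by $s_k$ and $s_k'$, for different $k$, are disjoint. Suppose that they are close and $s_i<s_i'$. Place $t_j'$ between $s_i$ and $s_i'$, and place the other entries of $t'$ in the appropriate gaps between these intervals. Then $(s,t')$ has the pattern of $(s^-,t)$, and $(s',t')$ has the pattern of $(s^+,t)$. By (3), $s\prec s'$.

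If $s_i<s_i'$ but the tuples are not close, divide the straight line between them into close steps. Again $s\prec s'$, so $i$ is a pivot.

The same swap can be viewed as moving $t_j$ past a fixed $s_i$. Repeating the argument shows that $t_j<t_j'$ implies $t\prec t'$.

Now take any $s,t$ with $s_i>t_j$. Choose $(s^*,t^*)$ with the pattern of the right-hand comparison in (3), and with $t_j<t_j^*<s_i^*<s_i$. Then $s\succ s^*\succeq t^*\succ t$. The case $s_i<t_j$ is symmetric. ♢

## 3 Concrete Learning Problems

### 3.1 Thresholds

**Theorem 3.** *Learners with expected excess error at most $10^{-15}$ against thresholds on $[N]$, for every $D$, need $m=\Omega(\log^*N)$ draws.*

Learners that compete with $\mathcal C$ also compete with any thresholds it contains. So Littlestone dimension $L$ requires $\Omega(\log^*L)$ draws, and infinite Littlestone dimension rules out learning. With Theorem 2, this proves Theorem 1.

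The proof shows that a successful ordinal rule must behave like a majority vote over a window of fixed probability mass on one side of the test point. It then defeats that vote by making the classes alternate at the same scale.

*Proof.* By Lemma 4, it suffices to show that no ordinal rule has expected excess error at most $\epsilon=10^{-14}$ for all $P,Q$ with densities. Suppose that one does.

**The Instances.** Let $p,q$ be measures on $[0,1]$ with densities and with total masses $a,b\le10^{-3}$. For parameters $\alpha\in[0,0.4]$ and $\alpha'\in[0.5,0.9]$, distribute mass as follows, uniformly within each outer interval.

| | $[-2,-1]$ | $[-1,0]$ | $[0,1]$ | $[1,2]$ | $[2,3]$ |
|---|---|---|---|---|---|
| $P$ | $\alpha$ | $0$ | $p$ | $\alpha'+b-\alpha-a$ | $1-\alpha'-b$ |
| $Q$ | $\alpha$ | $\alpha'-\alpha$ | $q$ | $0$ | $1-\alpha'-b$ |

The thresholds at $0$ and at $1$ both classify optimally outside $[0,1]$. Let $\bar w(x)$ be the probability that $A$ wins at $x$, averaged over $(\alpha,\alpha')$ uniform in $U=[0.1,0.4]\times[0.6,0.9]$. Comparing with these two thresholds in (2) gives
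$$\int_0^1\bar w\,d(p-q)\ \ge\ \max(0,a-b)-2\epsilon. \tag{4}$$

The random outer masses let us separate the learners' types from the local picture. Draw $(u,u')$ uniformly from $U$. For a test point $x\in[0,1]$, set
$$\alpha=u-p[0,x],\qquad \alpha'=u'-q[0,x].$$
The distribution functions then satisfy $F_P(x)=u$ and $F_Q(x)=u'$. Let $W(x)$ be the probability that $A$ wins in this experiment. We have shifted the two parameters by at most $a$ and $b$, so
$$|W(x)-\bar w(x)|\le4(a+b). \tag{5}$$

Generate $A$'s sample by applying $F_P^{-1}$ to $m$ independent uniform variables. Call these variables, together with $u$ and $A$'s index, the *state* of $A$. The state determines $A$'s type. If that type has a pivot, write it as $F_P^{-1}(u+Z)$, where $u+Z$ is the corresponding uniform variable. Otherwise put $Z=0$. Define $B$'s state and offset $Z'$ in the same way.

The two states are independent, and their laws do not depend on $x$, $p$ or $q$.

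**The Rule Uses a Fixed Window.** Put $\beta=10^{-6}$ and $\gamma=10^{-3}$. Consider two instances, marked $+$ and $-$. In both, $q$ has constant density $\beta$, while $p$ has constant density $(1\pm\gamma)\beta$. By (4) and (5),
$$\int_0^1W_+\ge1-\eta,\qquad\int_0^1W_-\le\eta,\qquad\text{where }\eta=3\cdot10^{-5}.$$
Run both instances with the same states and the same uniform $x\in[0,1]$. With probability at least $1-4\eta$, learner $A$ wins outright in the first and $B$ wins outright in the second. The types are the same in both. By Lemma 5, the comparison is then decided by pivots, whose order differs between the instances.

Write $v=u+Z$ and $v'=u'+Z'$. Almost surely, $A$'s pivot lies left of $B$'s exactly when $v<\Gamma_\pm(v')$, where $\Gamma_\pm=F_P\circ F_Q^{-1}$. With $\alpha_\pm=u-(1\pm\gamma)\beta x$ and $\alpha'=u'-\beta x$, the table gives
$$\Gamma_\pm(v')=\begin{cases}\min(v',\alpha_\pm)&\text{if }v'<\alpha',\\ u+(1\pm\gamma)Z'&\text{if }\alpha'\le v'\le\alpha'+\beta,\\ v'&\text{if }v'>\alpha'+\beta.\end{cases}$$
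The order of the pivots can differ only if $v$ lies between two distinct values $\Gamma_+(v')$ and $\Gamma_-(v')$.

- In the first case, this requires $(1-\gamma)\beta x\le-Z\le(1+\gamma)\beta x$. Since $x$ is independent of $Z$, this has probability at most $2\gamma$.
- In the second case, it requires $0<|Z'|\le\beta$ and $Z/Z'\in[1-\gamma,1+\gamma]$. For either sign of $Z'$, the pivot nearer to $x$ in the $+$ instance is $A$'s, and $A$ wins that instance.
- In the third case, it is impossible.

Let $\mathcal G$ be the event that the two types are compared by letting the nearer pivot win, that $0<|Z'|\le\beta$, and that $Z/Z'\in[1-\gamma,1+\gamma]$. This event depends only on the states, and we have shown that
$$\Pr[\mathcal G]\ge1-4\eta-2\gamma\ge0.997.$$

Fix a state of $B$ given which $\mathcal G$ has probability at least $0.997$, and let $z$ be its offset. Then $0<|z|\le\beta$. By independence, $Z/z\in[1-\gamma,1+\gamma]$ with unconditional probability at least $0.997$. Hence
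$$\Pr\bigl[\mathcal G\text{ holds and }Z/z,\ Z'/z\in[0.99,1.01]\bigr]\ge0.994. \tag{6}$$

**Defeating the Window.** Put $\lambda=1.1|z|$ and $n=\lfloor10^{-3}/\lambda\rfloor\ge900$. Cut $[0,1]$ into $2n$ equal blocks. Let $p$ spread mass $\lambda$ uniformly over each odd block, and let $q$ do the same over each even block. Then $a=b=n\lambda\in[\frac12\cdot10^{-3},10^{-3}]$.

Draw $x$ from $p/a$, and look from $x$ in the direction of the sign of $z$. With probability at least $0.9-1/n$, less than $0.9\lambda$ of the mass of its block lies in that direction, and there is a next block.

Suppose that the event in (6) also holds. Since $|Z'|<\lambda$, the pivot of $B$ lies in the next block. Since $|Z|\ge0.9\lambda$ and that block has no $P$-mass, the pivot of $A$ lies beyond it. So $B$ wins.

By (5), the average of $\bar w$ under $p/a$ is at most $0.1+1/n+0.006+0.008<0.12$. Symmetrically, its average under $q/b$ exceeds $0.88$. Therefore
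$$\int_0^1\bar w\,d(p-q)<-0.76\,a<-2\epsilon,$$
which contradicts (4). ♢

### 3.2 Unions of Intervals with a Shared Seed

The last proof used independence to fix the size of the window. Suppose now that the learners share a random seed, independent of $D$. They can then choose a common window size at random, and the lower bound disappears.

**Theorem 4.** *With a shared seed, two unsupervised learners achieve expected excess error at most $\epsilon$ against unions of $k$ intervals of integers, using $O(k/\epsilon^3)$ draws each.*

**The Algorithm.** Let $L=\Theta(\epsilon^{-2})$ be even, and let $n=\Theta(kL/\epsilon)$. The seed consists of a uniform $J\in[L/2]$ and a uniform $\zeta\in[0,1)$. Each learner proceeds as follows.

1. Make a Poisson number of draws, with mean $n$. Add an independent uniform number from $[0,1)$ to each example.
2. Privately choose $J'$ uniformly from $\{J,J+1\}$.
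3. Score $x$ by minus the position of the $J'$-th example to the right of $x+\zeta$, or by $-\infty$ if there is none.

Stopping after $2n$ draws changes the expected error by $O(1/n)$. An increasing map, such as $\exp$, makes all scores finite.

**Proving That the Algorithm Works.** The examples and the test point are perturbed in the same way. So we may analyse a distribution on $\mathbf R$ without atoms, and concepts remain unions of $k$ intervals.

The pooled examples form a Poisson process of intensity $nD$. List them as $x_1<\dots<x_T$, with labels $y_i$, and put $y_i=0$ for other integers $i$. Let $S_j(x)$ be the sum of the labels of the first $j$ pooled examples to the right of $x$, or of all of them if there are fewer. Put $h_j=\operatorname{sign}S_j$.

Except with probability $(L+1)/n$, at least $L+1$ examples lie to the right of the test point. In that case the prediction, averaged over the private choices, is
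$$\tfrac14h_{2J-1}+\tfrac12h_{2J}+\tfrac14h_{2J+1}.$$
Its average over $J$ is within $1/L$ of $\bar h=\frac1L\sum_{j=1}^Lh_j$.

Let $\Phi_j=\sum_{i\in\mathbf Z}|y_{i+1}+\dots+y_{i+j}|$. For $y=\pm1$ and an integer $s$, we have $|y+s|-|s|=y\operatorname{sign}(s)+\mathbf 1[s=0]$. Therefore
$$\Phi_{j+1}-\Phi_j=\sum_{i=1}^T\bigl(y_ih_j(x_i)+\mathbf 1[S_j(x_i)=0]\bigr).$$
By the Mecke formula [10], the expectation of such a sum is $n$ times the expected summand at an independently added point. Thus
$$\tfrac1n\,\mathbf E(\Phi_{j+1}-\Phi_j)=\mathbf E\langle h_j,\sigma\rangle+\Pr[S_j(x)=0]. \tag{7}$$
Given $x$ and the position of the $(j+1)$-th example to its right, the $j$ examples between them are an i.i.d. sample. The number of positive ones is binomial. So for $j\le L$, the last term of (7) is at most $j^{-1/2}+(L+1)/n$.

Let $c$ be a union of $k$ intervals. It is constant on all but $2kL$ of the windows counted by $\Phi_{L+1}$. Hence
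$$\Phi_{L+1}\ge(L+1)\sum_{i=1}^Tc(x_i)y_i-2kL(L+1).$$
Summing (7) over $j=1,\dots,L$, and using $\mathbf E\Phi_1=n$, we obtain
$$\mathbf E\langle\bar h,\sigma\rangle\ge\langle c,\sigma\rangle-O(L^{-1/2}+kL/n).$$
This proves Theorem 4. ♢

### 3.3 Rectangles and Linear Separators in the Plane

In the plane a shared seed is not enough, because a pivot can lie on only one of the two axes.

**Theorem 5.** *For every $m$ there is an $N$ such that no learners with $m$ draws, even with a shared seed, have expected excess error at most $10^{-6}$ for every $D$ against the halfplanes $\{x_1\ge t\}$ and $\{x_2\ge t\}$ on $[N]^2$. This holds even if the labels come from such a halfplane and are flipped at each point with probability at most $0.49$.*

On a finite grid, these halfplanes are also cut out by large squares. So the theorem covers linear separators, and rectangles of aspect ratio $1$.

*Proof.* Define ordinal rules in the plane using the order patterns on both axes. There are now four regions, two on each axis. A sample is a tuple of $2m$ coordinates, and its type also records how the horizontal and vertical coordinates are paired. The proof of Lemma 5 applies unchanged, as does the uniqueness of pivots.

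**Reduction to a Random Ordinal Rule.** A *configuration* $Y$ consists of two samples and a test point, with distinct coordinates on each axis. Let $\chi(Y)\in[0,1]$ be the probability that $A$ wins, given $Y$ and the seed. It is a random variable depending on the seed.

Fix $\kappa>0$. We claim that for large $N$ there are arbitrarily large sets $H_1,H_2\subseteq[N]$ and a random ordinal rule whose winning probability is within $4\kappa$ of $\mathbf E\chi(Y)$ for every configuration $Y$ in $H_1\times H_2$.

We use the product Ramsey theorem [9]: a finite colouring of tuples of fixed-size subsets, one from each of several sufficiently large sets, is constant after passing to suitable subsets of any prescribed size. Let $n$ be large in terms of $m$ and $\kappa$, and let $L\ge1/\kappa$ be large in terms of $n$. Choose $H_1,H_2$ on which $\mathbf E\chi(Y)$ and $\mathbf E[\chi(Y)\chi(Y')]$ are determined, to within $1/L$, by the order patterns of $Y$ and of $(Y,Y')$ respectively.

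Fix a test point in the middle of $H_1\times H_2$. In each of its four regions, take $n$ consecutive blocks of $L$ coordinates. A *block configuration* assigns a separate block to each of the $4m$ sample coordinates. Let $\bar\chi$ be the average of $\chi$ over independent uniform choices within these blocks.

Consider two block configurations that have the same pattern and differ in one block. Fix the choices in their common blocks. The remaining choice gives random variables $\chi_1,\dots,\chi_L$ for one configuration and $\chi_{L+1},\dots,\chi_{2L}$ for the other. The numbers $\mathbf E[\chi_i\chi_j]$ with $i\ne j$ all agree to within $O(1/L)$. Expanding the square shows that the two averages differ by $O(L^{-1/2})$ in $L^2$-norm. By convexity, so do the two values of $\bar\chi$.

Any two block configurations with the same pattern are joined by at most $8m$ such changes, since each can be packed to the left one coordinate at a time. The number of block configurations does not depend on $L$. By Chebyshev's inequality, for all but a $\kappa$ fraction of seeds, $\bar\chi$ therefore varies by at most $\kappa$ within each pattern.

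Fix such a seed. Treat the blocks as coordinates, and the choices within blocks as private randomness. Apply the quantile and Ramsey steps of Lemma 4 at the fixed test point, using the product theorem for the four regions. This gives an ordinal rule whose winning probability is within $\kappa$ of $\bar\chi$ on some block configuration of each pattern, and hence within $2\kappa$ on all of them. For the other seeds, take any ordinal rule. Averaging over the seed proves the claim.

**No Random Ordinal Rule Succeeds.** Let $P$ be uniform on $[0,1]^2$. For an axis $i\in\{1,2\}$, consider two families of densities for $Q$:

- $(+)$: density $g\in[0.75,0.95]$ where $x_i\ge\frac14$, and $4-3g$ elsewhere;
- $(-)$: density $g\in[1.05,1.25]$ where $x_i<\frac34$, and $4-3g$ elsewhere.

The optimal classifiers are $\{x_i\ge\frac14\}$ and $\{x_i\ge\frac34\}$ respectively. The label noise is everywhere below $0.49$, and the densities of $P$ and $Q$ differ everywhere by at least $0.05$.

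Suppose that the learners have expected excess error at most $10^{-6}$. Map a fine $K\times K$ partition of the square into $H_1\times H_2$, with $K$ divisible by $4$. This preserves the noise bound, and coordinates collide with probability $O(m^2/K)$. For small $\kappa$ and large $K$, the random ordinal rule thus has expected excess error at most $\epsilon=2\cdot10^{-6}$ on all the instances above. At a uniform point of the square, it disagrees with the optimal classifier with probability at most $40\epsilon$.

Draw $x$ uniformly from $[0.45,0.55]^2$ and $\Delta$ uniformly from $[0.05,0.1]$. Set
$$g_+=1-\frac{\Delta}{1-x_i},\qquad g_-=1+\frac{\Delta}{x_i}.$$
Each pair $(x,g_\pm)$ has density at most $1100$, and $g_\pm$ lies in its permitted interval of length $0.2$. So in each instance the probability of disagreement at $x$ is at most $10^4\epsilon$. Except with probability $4\cdot10^4\epsilon<0.1$, learner $A$ wins outright in the $+$ instance and $B$ wins outright in the $-$ instance.

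In both instances, the distribution function of $Q$ on axis $i$ takes the value $x_i+\Delta$ at $x_i$. Couple them by using the same rule, the same indices and the same sample for $A$. Generate $B$'s two samples from common uniform points, through the inverse distribution functions on axis $i$. Then both types, and all coordinates on the other axis, agree between the instances. By Lemma 5, the outcomes can differ only if $A$'s type has a pivot on axis $i$.

Hence $A$'s pivot lies on axis $i$ with probability greater than $0.9$. But the joint law of the rule and $A$'s type does not depend on $i$, and a type has at most one pivot. This is a contradiction. ♢

## 4 Conclusion and Open Problems

For a learner that sees both classes, overlap changes the sample size but not the set of learnable classes. For two unsupervised learners it changes that set, leaving exactly the classes of finite Littlestone dimension. This explains the limitation noted in [7]: none of its geometric algorithms can be extended to arbitrary overlap within its framework.

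Our quantitative bounds are far apart. The upper bound is doubly exponential in the dual Littlestone dimension, while the lower bound grows like an iterated logarithm. Can thresholds on $[N]$ be learned to fixed accuracy with $2^{O(\log^*N)}$ draws?

We also do not have a characterization for learners that share a seed. Theorem 5 shows that a learnable class cannot contain arbitrarily large grids with both their row and column thresholds. We leave open whether this condition is sufficient.
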